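\documentclass[a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\U}{\mathcal U}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Sc}{\mathcal S}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\wu}{\widetilde u}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corol}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\numberwithin{equation}{section}

\title[Parametrized function approximation from inexact snapshots]
{Sharp uniform bounds for parametrized function approximation from inexact snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
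Compressed sensing approximates the solution of an affine parametric PDE from $m$ snapshots, each computed to a tolerance $\eps$. Its error bounds in the uniform norm over the parameters multiply $\eps$ by the square root of the sparsity. We determine how much amplification is unavoidable for methods that see only the snapshots.

Suppose that the relative operator norms have a nonincreasing majorant with sum at most $\kappa<1$ and bounded $\ell^p$ norm, $0<p<1$. For worst-case snapshot errors, the smallest uniform error that a deterministic method can guarantee is of order
\[
m^{1-1/p}+\Bigg(\frac{\eps}{\sqrt{1+\log_+(m\eps^{2p/(2-p)})}}\Bigg)^{\frac{2-2p}{2-p}}+\eps
\]
for all $m\ge1$ and $0<\eps\le1$. Reaching a sufficiently large fixed multiple of $\eps$ therefore takes $\exp(\Theta(\eps^{-p/(1-p)}))$ snapshots.

The lower bound allows adaptive sampling, and holds for one-dimensional diffusion problems whose finite element snapshots are refined until the tolerance is met. The upper bound is attained by independent Chebyshev samples and any member of the class that fits the data; no efficient algorithm is claimed. It rests on a Remez-type inequality in infinitely many variables.
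\end{abstract}

\maketitle

\section{Introduction}

We study the approximation of a parametrized function whose values are only known up to a tolerance. Let $\U=[-1,1]^{\mathbb N}$, let $\X$ be a Hilbert space, and let $u(y)\in\X$ solve
\begin{equation}\label{eq:affine}
A(y)u(y)=f,\qquad A(y)=A_0+\sum_{j\ge1}y_jA_j,\qquad y\in\U .
\end{equation}
A solver called at $y$ returns a \emph{snapshot}, that is, an element of $\X$ within distance $\eps$ of $u(y)$. From $m$ snapshots we want a function $\wu$ that is close to $u$ at every parameter.

Building on \cite{RW,RS}, Bouchot \cite{B} treats this problem by weighted block $\ell^1$ minimization. Under weighted ellipticity and $\ell^p$ summability assumptions, \cite[Theorem 5.1]{B} gives
\begin{equation}\label{eq:source}
\sup_{y\in\U}\|u(y)-\wu(y)\|_\X\le Cs^{1-1/p}\|u\|^{(\omega)}_{\X,p}+C'\sqrt s\,\eps .
\end{equation}
The norm on the right is a weighted $\ell^p$ norm of the Chebyshev coefficients. The weighted sparsity $s$ must satisfy $s^{1/2-1/p}\lesssim\eps$, and for polynomial weights $m$ equals $s$ up to logarithms. The best choice of $s$ gives an error of order $\eps^{(2-2p)/(2-p)}$, which is much larger than $\eps$. The introductory version of the result, \cite[Theorem 1.1]{B}, has $D\eps$ in place of $C'\sqrt s\,\eps$. The two versions are of the same order for the smallest permitted $s$. For larger $s$, the introductory one would give a uniform error $O(\eps)$ from polynomially many snapshots. So it matters whether the factor $\sqrt s$ can be removed, by any method.

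The same amplification appears in later work on holomorphic maps \cite{ADM3}. The lower bounds of \cite{ADM1,ADM2,ADM3} concern exact data. In the uniform norm, \cite{ADM3} proves a lower bound of order $m^{1-1/p}/\log m$ for independent samples. Uniform errors under independent random noise are studied in \cite{HWZ,DMVV}. Such noise can be averaged out, while the error of a solver in general cannot.

For a fixed $N$-dimensional space of functions, our question is that of discretizing the uniform norm. There, $2N$ points give an amplification $O(\sqrt N)$ \cite{KPUU}, a bounded amplification can require exponentially many points \cite{KKT,BKSVZ}, and the results of \cite{Bar} cover intermediate budgets. Applied to a truncated expansion of $u$, these upper bounds need the space to be known, and they amplify the truncation error together with the noise.

This paper gives matching lower and upper bounds for all $m$ and $\eps$. The lower bound embeds the balancing vectors of Spencer \cite{Sp} and Gluskin \cite{Gl} in a diffusion problem, and only exploits the part of $u$ that is linear in $y$. Most of the work goes into showing that the infinitely many terms of higher degree cost no more than a constant factor.

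Section~\ref{sec:model} introduces the signal model. Section~\ref{sec:remez} proves the main new tool, a uniform bound for functions that are small outside a rare event. Section~\ref{sec:random} shows that random samples certify its hypothesis. Section~\ref{sec:pde} applies this to \eqref{eq:affine} and constructs the examples. The main result is Theorem~\ref{thm:main}, of which the following is a summary.

\begin{theorem}
Fix $p,\kappa\in(0,1)$ and $M>0$. Consider the problems \eqref{eq:affine} on an infinite-dimensional separable real Hilbert space with $\|A_0^{-1}f\|\le1$ and $\|A_0^{-1}A_j\|\le b_j$, where $b$ is an unknown nonincreasing sequence with $\sum_jb_j\le\kappa$ and $\sum_jb_j^p\le M$. For $m\ge1$ and $0<\eps\le1$, the smallest worst-case uniform error of a deterministic method that sees only $m$ snapshots of tolerance $\eps$ is, up to factors depending on $p,\kappa,M$,
\begin{equation}\label{eq:Phi}
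\Phi(m,\eps):=m^{1-1/p}+\Bigg(\frac{\eps}{\sqrt{1+\log_+(m\eps^{2p/(2-p)})}}\Bigg)^{\frac{2-2p}{2-p}}+\eps .
\end{equation}
\end{theorem}

On this class, polynomially many snapshots improve $\eps^{(2-2p)/(2-p)}$ only by a power of $\log(1/\eps)$, and an error $O(\eps)$ needs exponentially many. In Section~\ref{sec:weights} we check that an exponential obstruction persists under the weighted assumptions of \cite{B} with polynomial weights.

\section{Analytic expansions and weighted summability}\label{sec:model}

This section fixes the notation and the class of scalar functions to which the problem will be reduced.

\subsection{Signal model}

Let $\eta$ be the product of the measures $dt/(\pi\sqrt{1-t^2})$ on $\U$, and let $\F$ be the set of finitely supported multi-indices. The Chebyshev polynomials $T_0=1$, $T_k(\cos\phi)=\sqrt2\cos k\phi$ give the orthonormal system $T_\nu(y)=\prod_jT_{\nu_j}(y_j)$. We write $\|\cdot\|_q$ for the norm of $L^q(\eta)$, $\|\cdot\|_\infty$ for the supremum over $\U$, and $\one$ for a vector of ones. Then $\|T_\nu\|_\infty=T_\nu(\one)=2^{\|\nu\|_0/2}$, where $\|\nu\|_0$ counts the nonzero entries. Logarithms are natural and $\log_+=\max\{\log,0\}$.

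Throughout, $0<p<1$ and
\[
\alpha:=\frac1p-1,\qquad \theta:=\frac{2-2p}{2-p},\qquad n=n(\eps):=\eps^{-2p/(2-p)} .
\]
We repeatedly use the identities
\begin{equation}\label{eq:ids}
\alpha(1-\theta)=\frac\theta2,\qquad \frac1\theta=1+\frac1{2\alpha},\qquad \eps=n^{-\alpha-1/2},\qquad \eps^\theta=n^{-\alpha}=\sqrt n\,\eps .
\end{equation}

\begin{defn}
A \emph{profile} is a positive nonincreasing sequence $\beta$ with $\sum_j\beta_j\le1$. For $0<\delta\le1$, a sequence $\rho$ with all $\rho_j\ge1$ is \emph{$(\beta,\delta)$-admissible} if $\sum_j(\rho_j-1)\beta_j^{1/p}\le\delta$. The class $\Hc_\delta(\beta)$ consists of the real functions $g=\sum_\nu g_\nu T_\nu$ such that
\[
\sum_{\nu\in\F}|g_\nu|\,\|T_\nu\|_\infty\,\rho^\nu\le1\quad\text{for every $(\beta,\delta)$-admissible }\rho .
\]
We write $\Hc_\delta$ for the union of these classes over all profiles.
\end{defn}

Every $g\in\Hc_\delta$ satisfies $\|g\|_\infty\le1$. Every profile satisfies $\beta_j\le1/j$, and the sequence
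\begin{equation}\label{eq:rhobar}
\bar\rho_j:=1+\delta\beta_j^{-\alpha}\ge1+\delta j^\alpha
\end{equation}
is admissible. Outside Section~\ref{sec:pde}, $c$ and $C$ denote positive constants that depend only on $p$ and $\delta$. In particular, they do not depend on the profile.

The next statement plays the role of Stechkin's bound: at resolution $n^{-\alpha-1/2}$, the class behaves like a space of dimension $n$. It is proved in Appendix~\ref{app:sum}.

\begin{prop}\label{prop:weights}
For every profile $\beta$ and every real $n\ge1$ there are numbers $\pi_\nu>0$ with $\sum_\nu\pi_\nu\|T_\nu\|_\infty^2\le1$ such that all $g\in\Hc_\delta(\beta)$ satisfy
\[
\|g\|_{(\pi)}:=\Big(\sum_\nu g_\nu^2/\pi_\nu\Big)^{1/2}\le C\sqrt n\,\big(\|g\|_{3/2}+n^{-\alpha-1/2}\big).
\]
\end{prop}

\subsection{Two examples}\label{sec:examples}

\emph{Affine operator equations.} Let $u$ solve \eqref{eq:affine}, with $\|A_0^{-1}f\|\le1$, $\|A_0^{-1}A_j\|\le b_j$ and $\sum_jb_j<1$. The Neumann series gives
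\begin{equation}\label{eq:taylor}
u(y)=\sum_{\mu\in\F}t_\mu y^\mu,\qquad \|t_\mu\|_\X\le\frac{|\mu|!}{\mu!}\,b^\mu .
\end{equation}
Each monomial is a combination $y^\mu=\sum_{\nu\le\mu}a_{\mu\nu}T_\nu(y)$ with $a_{\mu\nu}\ge0$. Evaluation at $\one$ shows that $\sum_\nu a_{\mu\nu}\|T_\nu\|_\infty=1$. Hence the Chebyshev coefficients of $u$ satisfy
\begin{equation}\label{eq:wiener}
\sum_\nu\|u_\nu\|_\X\|T_\nu\|_\infty\rho^\nu\le\sum_\mu\|t_\mu\|_\X\rho^\mu\le\Big(1-\sum_jb_j\rho_j\Big)^{-1}
\end{equation}
whenever $\rho_j\ge1$ and $\sum_jb_j\rho_j<1$.

\emph{Holomorphic functions.} Suppose only that $|g_\nu|\le2^{\|\nu\|_0/2}\rho^{-\nu}$ for all $\nu$ and all $(\beta,\delta)$-admissible $\rho$. This is Cauchy's estimate for functions bounded by $1$ on the corresponding Bernstein polyellipses, as in \cite{ADM1,ADM2}. Then $c\sum_\nu g_\nu T_\nu\in\Hc_{\delta/50}(\beta)$; see Appendix~\ref{app:sum}. The next two sections therefore cover these expansions too.

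\section{Uniform guarantees from integral bounds}\label{sec:remez}

The aim of this section is the following deterministic inequality.

\begin{theorem}\label{thm:remez}
Let $g\in\Hc_\delta$, $\eps>0$ and $L\ge1$. If
\begin{equation}\label{eq:hyp}
\big\|(|g|-\eps)_+\big\|_{3/2}\le\eps e^{-L/2},
\end{equation}
then $\|g\|_\infty\le C\big(\eps+(\eps/\sqrt L)^\theta\big)$.
\end{theorem}

Since $|g|\le1$, the hypothesis holds if $\eta\{|g|>\eps\}\le e^{-L}$ and $L\ge6\log(1/\eps)$. In this sense the theorem is an inequality of Remez type.

We extend $g$ to a power series that is $O(\eps)$ on the real points of a ball of radius about $\sqrt L$, as long as the coordinates stay below $1/2$. Interpolation then produces $\eps^\theta$, and Cauchy's estimate produces $L^{-\theta/2}$. The difficulty is that interpolation needs complex points, and passing from real to complex points has a cost exponential in the degree. We control this cost by separating the variables of large index, in which the effective degree is small.

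\subsection{The Poisson extension}

Let $g\in\Hc_\delta(\beta)$ satisfy \eqref{eq:hyp}. We may assume that $g$ depends on finitely many variables. Indeed, its conditional expectations given $y_1,\dots,y_d$ lie in $\Hc_\delta(\beta)$, satisfy \eqref{eq:hyp} by Jensen's inequality, and converge uniformly to $g$.

Let $L_0=L_0(p,\delta)$ be a large constant. Replacing $(\eps,L)$ by $(\eps e^{L_0/2},L+L_0)$, we may assume $L\ge L_0$. If $\eps^{-1/\alpha}<L_0$, the theorem follows from $\|g\|_\infty\le1$. Otherwise we replace $L$ by $\min\{L,\eps^{-1/\alpha}\}$, noting that $(\eps/\sqrt L)^\theta=\eps$ at $L=\eps^{-1/\alpha}$. So it suffices to prove $\|g\|_\infty\le CE$ when
\begin{equation}\label{eq:range}
L_0\le L\le\eps^{-1/\alpha},\qquad E:=(\eps/\sqrt L)^\theta=\eps\sqrt n\,L^{-\theta/2}\in[\eps,1].
\end{equation}
Put $\ell:=\log(1/\eps)=(\alpha+1/2)\log n$. By the choice of $L_0$, we may take $L$, $\ell$ and $n$ larger than any given constant.

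Fix $x\in\U$ and define
\[
G(z):=\sum_\nu c_\nu z^\nu,\qquad c_\nu:=g_\nu T_\nu(x).
\]
We have to bound $g(x)=G(\one)$. By \eqref{eq:rhobar},
\begin{equation}\label{eq:outer}
\sum_\nu|c_\nu|\,\bar\rho^{\,\nu}\le1 .
\end{equation}
Thus $|G|\le1$ on $\D(\bar\rho)$, where $\D(r):=\{z:|z_j|\le r_j\text{ for all }j\}$ denotes a complex polydisc.

For complex $|t|<1$ let $P_{j,t}(y_j):=\sum_{k\ge0}t^kT_k(x_j)T_k(y_j)$. Then
\begin{equation}\label{eq:kernel}
\|P_{j,t}\|_1=1\ \text{ for real }t,\qquad \|P_{j,t}\|_\infty\le\frac2{1-|t|},\qquad \|P_{j,t}\|_3\le e^{72|t|^2}\ \text{ for }|t|\le\tfrac12 .
\end{equation}
For real $t$, the function $P_{j,t}$ is an average of two Poisson kernels of the circle, so it is nonnegative with mean one. The second bound is a geometric series. For the third, write $P_{j,t}=1+Y$, where $Y$ has mean zero and $|Y|\le4|t|\le2$. Then $|1+Y|^4\le1+4\operatorname{Re}Y+18|Y|^2$, so $\|P_{j,t}\|_4^4\le1+288|t|^2$.

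If all $|z_j|<1$, then $G(z)=\int g\prod_jP_{j,z_j}\,d\eta$, where the product runs over the variables of $g$. H\"older's inequality and \eqref{eq:hyp} give
\begin{equation}\label{eq:inner}
|G(z)|\le\eps\prod_j\|P_{j,z_j}\|_1+\eps e^{-L/2}\prod_j\|P_{j,z_j}\|_3 .
\end{equation}
Call a real sequence $t=(t_j)_{j>J}$ \emph{moderate} if $|t_j|\le1/2$ and $\sum_jt_j^2\le c_0L$, where $c_0:=1/288$. Such coordinates contribute the factor $1$ to the first product in \eqref{eq:inner}, and at most $e^{L/4}$ to the second.

\subsection{Two extension lemmas}

\begin{lemma}\label{lem:interp}
Let $0<r_j\le1$ and $0<\vartheta<1$. If $|G|\le B$ on $\D(r)$, then $|G|\le B^\vartheta$ on the polydisc with radii $r_j^\vartheta\bar\rho_j^{\,1-\vartheta}$. The same holds if some variables are frozen at points of the closed unit disc. When $\vartheta=\theta$ and $r_j=R\sqrt{\beta_j}$, the new $j$th radius is at least $R^\theta\delta^{1-\theta}$.
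\end{lemma}

\begin{proof}
For $z$ in the new polydisc, consider $\zeta\mapsto G\big((z_j(\bar\rho_j/r_j)^{\vartheta-\zeta})_j\big)$, leaving any frozen variables unchanged. This function is bounded by $1$ on the strip $0\le\operatorname{Re}\zeta\le1$ and by $B$ on its right edge. Apply the three lines theorem at $\zeta=\vartheta$. The last claim follows from $\bar\rho_j\ge\delta\beta_j^{-\alpha}$ and \eqref{eq:ids}.
\end{proof}

\begin{lemma}\label{lem:complex}
Let $J\ge(2/\delta)^{2/\alpha}$ be an integer, let $z'\in\mathbb C^J$ have entries of modulus at most $1$, and let $0\le r_j\le1/4$ for $j>J$. Suppose that $|G(z',t)|\le B\eps$ for all real $t$ with $|t_j|\le2r_j$, where $B\ge1$. Then, for $0<\sigma\le1$ and all complex $z''$ with $|z''_j|\le\sigma r_j$,
\[
|G(z',z'')|\le3B\eps\,e^{\sigma D},\qquad D:=\Big\lceil\frac{2\ell}{\alpha\log J}\Big\rceil .
\]
\end{lemma}

\begin{proof}
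Write $z''=v+i\sigma w$ with real $v,w$ and $|v_j|,|w_j|\le r_j$. Set $\phi(\zeta):=G(z',v+\zeta w)$ and $Q:=J^{\alpha/2}\ge2$. By \eqref{eq:rhobar}, $(1+Q)/4\le\bar\rho_j$ for $j>J$. Hence $|\phi|\le1$ on $|\zeta|\le Q$.

On the unit disc, $\phi$ differs from its Taylor polynomial $\phi_D$ of degree $D$ by at most $\sum_{k>D}Q^{-k}\le Q^{-D}\le\eps$. The hypothesis then gives $|\phi_D|\le2B\eps$ on $[-1,1]$. Bernstein's bound for the growth of a polynomial off an interval yields
\[
|\phi_D(i\sigma)|\le2B\eps\big(\sigma+\sqrt{1+\sigma^2}\big)^D\le2B\eps\,e^{\sigma D}.
\]
Since $G(z',z'')=\phi(i\sigma)$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:remez}}

We distinguish two cases within \eqref{eq:range}.

\subsubsection{The case $L\le\ell^8$}

Define constants $R$, $J_*$, $\vartheta$ and $r_*$ by
\[
R^\theta\delta^{1-\theta}=e^5,\qquad J_*=\lceil4R^2\rceil,\qquad (1-\vartheta)(\alpha+\tfrac12)=\tfrac18,\qquad r_*^\vartheta(1+\delta)^{1-\vartheta}=1 .
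\]
Then $\eps^\vartheta=\eps n^{1/8}$, $\theta<\vartheta<1$ and $0<r_*<1$. With either exponent $\theta$ or $\vartheta$, Lemma~\ref{lem:interp} turns the radius $r_*$ into a radius of at least $1$.

Let $S_k$ be the sum of the $c_\nu$ with $\sum_{j>J_*}\nu_j=k$, so that $G(\one)=\sum_{k\ge0}S_k$.

\smallskip
\emph{Step 1: high degrees.} Consider the polydisc with radii
\begin{equation}\label{eq:base}
r_*\quad(j\le J_*),\qquad R\sqrt{\beta_j}\le\tfrac12\quad(j>J_*).
\end{equation}
On it, both products in \eqref{eq:inner} are at most $(2/(1-r_*))^{J_*}e^{72R^2}$, so $|G|\le C\eps$. By Lemma~\ref{lem:interp}, $|G|\le C\eps^\theta$ on the polydisc with radii $1$ for $j\le J_*$ and $e^5$ for $j>J_*$. Cauchy's estimate gives $|S_k|\le C\eps^\theta e^{-5k}$. Therefore
\[
\sum_{k>\log L}|S_k|\le C\eps^\theta L^{-5}\le CE .
\]

Now fix $0\le k\le\log L$ and put $J:=\lceil n^{1/(2k+2)}\rceil$. As $k\le8\log\ell$, we have $\log J\ge c\ell/\log\ell$. Thus $J$ exceeds $L$, $J_*$ and $(2/\delta)^{2/\alpha}$. Split the variables into the three groups
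\[
j\le J_*,\qquad J_*<j\le J,\qquad j>J .
\]
Then $S_k=\sum_{i=0}^kS_{k,i}$, where $S_{k,i}$ is the coefficient of $\zeta_1^{k-i}\zeta_2^i$ in $G(\one,\zeta_1\one,\zeta_2\one)$.

\smallskip
\emph{Step 2: terms without a variable from the third group.} Freeze the third group at $0$. By \eqref{eq:inner}, $|G|\le C\eps$ when the first two groups have radii $r_*$ and $1/(2\sqrt J)$. Lemma~\ref{lem:interp} with exponent $\vartheta$ gives $|G|\le C\eps n^{1/8}$ for the radii $1$ and $1/(2\sqrt J)$. Hence
\[
|S_{k,0}|\le C\eps n^{1/8}(2\sqrt J)^k\le C\eps n^{3/8}8^{k/2}\le C\eps n^{3/8}L^2 .
\]
The sum over $0\le k\le\log L$ is at most $C\eps n^{3/8}L^3$. This is at most $CE$, because $L\le C\log^8n$.

\smallskip
\emph{Step 3: the remaining terms.} For $j>J$ put $r_j:=\frac14\sqrt{c_0L\beta_j}$. Since $J\ge L$, we have $r_j\le1/4$, and every real $t$ with $|t_j|\le2r_j$ is moderate. If $z'\in\mathbb C^J$ obeys the bounds \eqref{eq:base}, then \eqref{eq:inner} gives $|G(z',t)|\le C\eps$.

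Apply Lemma~\ref{lem:complex} with $\sigma=1$. By \eqref{eq:ids}, $D\le1+4(k+1)/\theta$. So $|G(z',z'')|\le C\eps e^{4k/\theta}$ whenever $|z''_j|\le r_j$. Lemma~\ref{lem:interp} now gives $|G|\le C\eps^\theta e^{4k}$ on the polydisc whose radii on the three groups are
\[
1,\qquad e^5,\qquad \Gamma:=\big(\tfrac14\sqrt{c_0L}\big)^\theta\delta^{1-\theta}\ge e^5 .
\]
For $1\le i\le k$, Cauchy's estimate yields
\[
|S_{k,i}|\le C\eps^\theta e^{4k}e^{-5(k-i)}\Gamma^{-i}\le C\eps^\theta\Gamma^{-1}e^{-k}\le CEe^{-k}.
\]
Summing over $i$ and $k$ gives at most $CE$. The three steps together prove $|G(\one)|\le CE$.

\subsubsection{The case $L>\ell^8$}

Put $J:=\lfloor L/\ell^2\rfloor\ge\lfloor L^{3/4}\rfloor$. Let $F(z):=G(\one,z)$, where the first $J$ variables are frozen at $1$.

Moving these $J$ variables from $1$ to $1-\eps$ changes $G$ on the unit polydisc by at most $\eps\sum_\nu|\nu||c_\nu|\le\eps/\delta$. Here we used \eqref{eq:outer} and $\bar\rho^{\,\nu}\ge\delta|\nu|$. At $1-\eps$, these variables contribute $1$ to the first product in \eqref{eq:inner} and at most $(2/\eps)^J\le e^{L/4}$ to the second. Consequently,
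\begin{equation}\label{eq:frozen}
|F(t)|\le(2+1/\delta)\,\eps\quad\text{for every moderate }t .
\end{equation}
In particular $|F(0)|\le CE$.

\smallskip
\emph{Step 1: degrees at least two.} Put $r_j:=\frac14\sqrt{J\beta_j}\le\frac14$ for $j>J$. Real sequences with $|t_j|\le2r_j$ are moderate. Lemma~\ref{lem:complex}, with $\sigma=1/\ell$ and $D\le C\ell$, gives $|F|\le C\eps$ on $\D(r/\ell)$. By Lemma~\ref{lem:interp}, $|F|\le C\eps^\theta$ on the polydisc of constant radius
\[
\Gamma:=\big(\sqrt J/(4\ell)\big)^\theta\delta^{1-\theta}\ge cL^{\theta/4}\ge2 .
\]
The homogeneous parts of $F$ of degree at least two thus contribute at most $C\eps^\theta\Gamma^{-2}\le CE$ to $F(\one)$.

\smallskip
\emph{Step 2: the linear part.} Write it as $\sum_{j>J}\gamma_jz_j$. By Cauchy's estimate, a bound $|F|\le B$ on $\D(r)$ implies $\sum_j|\gamma_j|r_j\le B$. Put
\[
J':=\max\{J,\lceil n^{1/4}\rceil\},\qquad N:=\lceil E^{-1/\alpha}\rceil .
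\]
We treat three ranges of indices, which together cover all $j>J$.

If the range $J<j\le J'$ is nonempty, then $L\le J'\ell^2\le\sqrt n$, so $E\ge\eps n^{1/4}$. Use \eqref{eq:frozen} and Lemma~\ref{lem:complex} with $\sigma=1/\ell$, taking $r_j=1/(4\sqrt{J'})$ in this range and $r_j=0$ beyond it. We obtain
\[
\sum_{J<j\le J'}|\gamma_j|\le C\eps\ell\sqrt{J'}\le C\eps n^{1/4}\le CE .
\]

For $J'<j\le N$, use Lemma~\ref{lem:complex} with $J'$ in place of $J$, $z'=(\one,0)$ and $\sigma=1$. Take $r_j=\frac14\min\{1,\sqrt{c_0L/N}\}$ in this range and $r_j=0$ beyond it. The hypothesis again follows from \eqref{eq:frozen}, and now $D\le1+8/\theta$. Hence, by \eqref{eq:ids},
\[
\sum_{J'<j\le N}|\gamma_j|\le C\eps\big(1+\sqrt{N/L}\big)\le C\big(\eps+E^{1/\theta-1/(2\alpha)}\big)\le CE .
\]

Finally, \eqref{eq:outer} gives $\sum_j|\gamma_j|\bar\rho_j\le1$. The indices $j>N$ therefore contribute at most $1/(\delta N^\alpha)\le E/\delta$. This proves $|G(\one)|\le CE$, and $x\in\U$ was arbitrary. \qed

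\section{Uniform guarantees from random samples}\label{sec:random}

We now replace the integral hypothesis \eqref{eq:hyp} by a hypothesis on finitely many values. In this section $y^{(1)},\dots,y^{(m)}$ are independent with law $\eta$.

\begin{theorem}\label{thm:sampling}
Let $m\ge1$ and $0<\eps\le1$. With probability at least $1-\exp(-m^{1/4})$, every $g\in\Hc_\delta$ with $\max_i|g(y^{(i)})|\le\eps$ satisfies $\|g\|_\infty\le C\,\Phi(m,\eps)$.
\end{theorem}

The probabilistic part is the following lemma. Its proof uses the Gaussian perturbation argument behind PAC-Bayesian margin bounds \cite{LS,Mc}. Working with an exponent below $2$ avoids a logarithmic loss.

\begin{lemma}\label{lem:margin}
Let $\pi_\nu>0$ satisfy $\sum_\nu\pi_\nu\|T_\nu\|_\infty^2\le1$, and let $\tau>0$. With probability at least $1-me^{-\tau}$, every $g$ with $\|g\|_{(\pi)}<\infty$ satisfies
\[
\Big\|\big(|g|-4\max_i|g(y^{(i)})|\big)_+\Big\|_{3/2}\le C\Big(m^{-3/4}+\frac\tau m\Big)^{2/3}\|g\|_{(\pi)} .
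\]
\end{lemma}

\begin{proof}
Let $W(y):=\sum_\nu\sqrt{\pi_\nu}X_\nu T_\nu(y)$, where the $X_\nu$ are independent standard Gaussian variables. For each $y$ the series converges almost surely to a centered Gaussian variable of variance at most $1$.

Consider the levels $t_k:=2^k/\sqrt m$ with $k\ge0$ and $t_k\le1$. There are at most $m$ of them. Put $\sigma_k^2:=t_k^2/(16(k+1))$ and
\[
Z_k(\phi):=\frac m2\,\eta\{|\phi|>t_k\}-\#\{i:|\phi(y^{(i)})|>t_k\}.
\]
For fixed $\phi$ and $q=\eta\{|\phi|>t_k\}$, the mean of $e^{Z_k(\phi)}$ over the samples is $e^{mq/2}(1-(1-e^{-1})q)^m\le1$. By Fubini's theorem and Markov's inequality, with probability at least $1-me^{-\tau}$ the samples satisfy $\E_Xe^{Z_k(\sigma_kW)}\le e^\tau$ at every level. Fix such samples.

By homogeneity let $\|g\|_{(\pi)}=1$, so that $|g|\le1$, and put $a:=\max_i|g(y^{(i)})|$. Adding $g$ to $\sigma_kW$ shifts $X$ by a vector $\xi\in\ell^2$ of norm $1/\sigma_k$. The Cameron--Martin formula and Jensen's inequality give
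\[
e^\tau\ge\E_X\exp\Big(Z_k(g+\sigma_kW)-\langle X,\xi\rangle-\frac1{2\sigma_k^2}\Big)\ge\exp\Big(\E_XZ_k(g+\sigma_kW)-\frac1{2\sigma_k^2}\Big).
\]
Suppose that $t_k\ge2a$. At a point where $|g|>t_k$, the event $|g+\sigma_kW|>t_k$ has probability at least $1/2$. At a sample point it has probability at most $2\exp(-t_k^2/(8\sigma_k^2))=2e^{-2(k+1)}$. Therefore
\[
\frac m4\,\eta\{|g|>t_k\}-2me^{-2(k+1)}\le\tau+8m(k+1)4^{-k},
\]
and so $\eta\{|g|>t_k\}\le34(k+1)4^{-k}+4\tau/m$.

If $|g(y)|>\max\{4a,t_0\}$, then $t_k<|g(y)|\le2t_k$ for a level with $t_k\ge2a$. It follows that
\[
\int_{\{|g|>4a\}}|g|^{3/2}\,d\eta\le t_0^{3/2}+\sum_k(2t_k)^{3/2}\Big(34(k+1)4^{-k}+\frac{4\tau}m\Big)\le C\Big(m^{-3/4}+\frac\tau m\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
Assume first that $m\ge C_0n$, where $n=n(\eps)$ and the constant $C_0\ge1$ is chosen below.

We start by reducing to finitely many profiles. Let $d=2^k$, $k\ge0$, be the least power of two with $\delta d^\alpha\ge1/\eps$. Since $n\le m$, we have $\log d\le C\log(2m)$. Given a profile $\beta$, let $4\widetilde\beta_j$ for $j\le d$ be the smallest of the numbers $1,\frac12,\dots,2^{-k}$ that is at least $\beta_j$. For $j>d$ put $4\widetilde\beta_j=2^{-j}$. Then $\widetilde\beta$ is nonincreasing and $4\sum_j\widetilde\beta_j\le2+1+1$, so it is a profile. By monotonicity, at most $(d+1)^{k+1}\le\exp(C\log^2(2m))$ different profiles $\widetilde\beta$ arise.

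For each of them, take the weights of Proposition~\ref{prop:weights} for the class $\Hc_{\delta'}(\widetilde\beta)$, where $\delta':=4^{-1/p}\delta$. Apply Lemma~\ref{lem:margin} with $\tau=Cm^{1/4}$. If this constant is large enough, the conclusion holds for all these weights simultaneously with probability at least $1-\exp(-m^{1/4})$.

Now let $g\in\Hc_\delta(\beta)$ be bounded by $\eps$ at the samples. Obtain $\widetilde g$ by deleting the terms that involve a variable $j>d$. By \eqref{eq:rhobar}, $\|g-\widetilde g\|_\infty\le1/(\delta d^\alpha)\le\eps$. Since $\beta_j\le4\widetilde\beta_j$ for $j\le d$, we have $\widetilde g\in\Hc_{\delta'}(\widetilde\beta)$. The lemma and the proposition show that $V:=\|(|\widetilde g|-8\eps)_+\|_{3/2}$ satisfies
\[
V\le C_1\sqrt{n/m}\,\big(\|\widetilde g\|_{3/2}+\eps\big)\le C_1\sqrt{n/m}\,(V+9\eps),
\]
where $C_1\ge1$ does not depend on $C_0$. Choose $C_0=4C_1^2$. Then $V\le C\eps e^{-L/2}$ with $L=1+\log(m/n)$. Theorem~\ref{thm:remez}, applied to $\widetilde g$ with a constant multiple of $\eps$, gives $\|g\|_\infty\le C(\eps+(\eps/\sqrt L)^\theta)$.

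If $C_0\le m<C_0n$, apply what we have proved with the larger tolerance $\eps':=(m/C_0)^{-\alpha-1/2}\le1$. This gives $\|g\|_\infty\le C(\eps')^\theta\le Cm^{-\alpha}$. If $m<C_0$, it suffices that $\|g\|_\infty\le1$.
\end{proof}

\section{Application: Parametric PDEs with inexact snapshots}\label{sec:pde}

\subsection{The snapshot model and the main result}

Let $\X$ be an infinite-dimensional separable real Hilbert space. All such spaces are isometric, so we are free to take $\X=H_0^1(0,1)$ in the examples. Let $\Sc=\Sc(p,\kappa,M)$ be the set of solution maps of \eqref{eq:affine} for which $A_0$ is boundedly invertible and
\[
\|A_0^{-1}f\|_\X\le1,\qquad\|A_0^{-1}A_j\|_{\X\to\X}\le b_j,\qquad\sum_jb_j\le\kappa,\qquad\sum_jb_j^p\le M
\]
for some nonincreasing sequence $b$. Constants in this section may depend on $p$, $\kappa$ and $M$.

A \emph{method} chooses points $y^{(1)},\dots,y^{(m)}\in\U$ and receives snapshots $w^{(i)}\in\X$ with $\|w^{(i)}-u(y^{(i)})\|_\X\le\eps$. Each point may depend on the earlier snapshots. The method then outputs an arbitrary function $\wu:\U\to\X$, and its error is $\sup_y\|u(y)-\wu(y)\|_\X$. It knows $p,\kappa,M$ and $\eps$, but has no other access to the operators or to $f$. Let $e(m,\eps)$ be the infimum, over deterministic methods, of the largest error over $u\in\Sc$ and all permitted snapshots.

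\begin{theorem}\label{thm:main}
Let $p,\kappa\in(0,1)$, $M>0$, $m\ge1$ and $0<\eps\le1$.
\begin{enumerate}
\item[(a)] Every deterministic method has error at least $c\,\Phi(m,\eps)$ on some $u\in\Sc$. One can take a diffusion problem and the finite element solver of Section~\ref{sec:example}.
\item[(b)] For every randomized method there is such a problem on which, with probability at least $1/4$, the error is at least $c\big(\eps+(\eps/\sqrt{\log(em)})^\theta\big)$.
\item[(c)] Draw the points independently from $\eta$. With probability at least $1-\exp(-m^{1/4})$, the following holds for all $u\in\Sc$ and all permitted snapshots. Every $\wu\in\Sc$ with $\max_i\|\wu(y^{(i)})-w^{(i)}\|_\X\le\eps$ has error at most $C\,\Phi(m,\eps)$.
\end{enumerate}
In particular, $c\,\Phi(m,\eps)\le e(m,\eps)\le C\,\Phi(m,\eps)$.
\end{theorem}

\subsection{A diffusion problem and its discretization}\label{sec:example}

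Equip $\X=H_0^1(0,1)$ with the norm $\|v'\|_{L^2}$, and fix a uniform mesh of width $h\le\eps$. Let $\chi$ equal $1$ on the middle half of each cell and $-1$ on its two outer quarters. For $|t|\le1/2$, let $U_t\in\X$ solve
\[
-\big((1+t\chi)U_t'\big)'=1 .
\]
Since $\chi$ is symmetric about $1/2$, we have $U_t'(x)=(\frac12-x)/(1+t\chi(x))$. It follows that $\|U_0\|_\X=1/\sqrt{12}$ and
\begin{equation}\label{eq:Ut}
\frac{|t|}6\le\|U_t-U_0\|_\X\le\frac{2|t|}{\sqrt{12}} .
\end{equation}

The solver uses continuous piecewise linear elements. Starting from the given mesh, it bisects all cells until the true error of the Galerkin solution is at most $\eps$, and returns that solution. It terminates by C\'ea's lemma.

On the initial mesh, the stiffness matrix only involves the cell averages of $1+t\chi$, which equal $1$. So the first Galerkin solution does not depend on $t$. It is the nodal interpolant $U^h$ of $U_0$, and $\|U^h-U_0\|_\X=h/\sqrt{12}$. Together with \eqref{eq:Ut} and $3/\sqrt{12}<1$, this shows that
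\begin{equation}\label{eq:blind}
\text{the solver returns $U^h$ whenever $|t|\le\eps$.}
\end{equation}

Let $\gamma_0:=\min\{1/2,\kappa,M^{1/p}\}$. For $N\ge1$, $0<\gamma\le\gamma_0N^{-1/p}$ and $\xi\in[-1,1]^N$, consider the diffusion coefficient
\[
a(x;y)=1+\gamma\,\chi(x)\langle\xi,y\rangle,\qquad\langle\xi,y\rangle:=\sum_{j\le N}\xi_jy_j .
\]
Its solution map is $u^\xi(y)=U_{\gamma\langle\xi,y\rangle}$. It lies in $\Sc$, with $b_j=\gamma$ for $j\le N$ and $b_j=0$ otherwise. We choose $\xi$ by the following weak form of the results of \cite{Sp,Gl}, whose standard proof is recalled in Appendix~\ref{app:signs}.

\begin{lemma}\label{lem:signs}
For any $m$ points $y^{(i)}\in\U$ there is $\xi\in[-1,1]^N$ with $\sum_j|\xi_j|\ge N/10$ and
\[
\max_i|\langle\xi,y^{(i)}\rangle|\le\begin{cases}0&\text{if }N\ge2m,\\ \sqrt{2N\log(8m/N)}&\text{if }N<2m.\end{cases}
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

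\subsubsection{The lower bounds}

Run a deterministic method on $u^0\equiv U_0$. All snapshots equal $U^h$. Let $y^{(1)},\dots,y^{(m)}$ be the points that the method chooses. Suppose that
\begin{equation}\label{eq:fool}
\sum_j|\xi_j|\ge N/10,\qquad\gamma\max_i|\langle\xi,y^{(i)}\rangle|\le\eps .
\end{equation}
By \eqref{eq:blind} and induction on $i$, the method chooses the same points for $u^\xi$ and returns the same output. At $y_j=\operatorname{sign}\xi_j$, the two solutions are at least $\gamma N/60$ apart by \eqref{eq:Ut}. So the error is at least $\gamma N/120$ on one of them. We make one choice for each term of $\Phi$.

First take $N=2m$, $\gamma=\gamma_0N^{-1/p}$ and $\xi$ from Lemma~\ref{lem:signs}. The error is at least $cm^{-\alpha}$.

Next take $N=1$, $\xi=1$ and $\gamma=\gamma_0\eps$. The error is at least $c\eps$.

For the middle term, put
\[
L:=1+\log_+(m/n),\qquad E:=(\eps/\sqrt L)^\theta,\qquad N:=\lceil E^{-1/\alpha}\rceil,\qquad\gamma:=\tfrac13\gamma_0N^{-1/p}.
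\]
If $N\ge2m$, then $E\le m^{-\alpha}$ and the first choice suffices. Otherwise, $N\ge n$ implies $\log(8m/N)\le3L$. The vector of Lemma~\ref{lem:signs} then satisfies \eqref{eq:fool}, because
\begin{equation}\label{eq:check}
\gamma\sqrt{6NL}\le\sqrt L\,N^{-\alpha-1/2}\le\sqrt L\,E^{1/\theta}=\eps .
\end{equation}
The error is at least $cN^{-\alpha}\ge cE$. This proves (a).

For (b), define $E$, $N$ and $\gamma$ in the same way with $L:=\log(em)$, and draw $\xi$ uniformly from $\{-1,1\}^N$. Fixing the internal randomness of the method fixes the points it chooses on $u^0$. By Hoeffding's inequality and \eqref{eq:check}, condition \eqref{eq:fool} fails with probability at most $2me^{-3L}\le1/2$. Hence, with joint probability at least $1/2$, the error is at least $cE$ on $u^0$ or on $u^\xi$. One of these two events has probability at least $1/4$, and in the second case averaging provides a fixed $\xi$. The choice with $N=1$ does not depend on the points, so it gives the term $\eps$ for randomized methods too. Taking the larger of the two bounds proves (b).

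\subsubsection{The upper bound}

Let $u,\wu\in\Sc$ have majorants $b,\widetilde b$. Define
\[
\beta_j:=\frac{\max\{b_j,\widetilde b_j\}^p+M2^{-j}}{3M},\qquad\delta:=\min\Big\{1,\frac{1-\kappa}{2(3M)^{1/p}}\Big\}.
\]
Then $\beta$ is a profile. Every $(\beta,\delta)$-admissible $\rho$ satisfies $\sum_jb_j\rho_j\le(1+\kappa)/2$, and likewise for $\widetilde b$. By \eqref{eq:wiener}, for each unit vector $\varphi\in\X$,
\[
g:=\frac{1-\kappa}4\,\langle u-\wu,\varphi\rangle_\X\in\Hc_\delta(\beta).
\]
If $u$ and $\wu$ both fit the snapshots to within $\eps$, then $|g(y^{(i)})|\le\eps$ for all $i$. The event in Theorem~\ref{thm:sampling} does not depend on $\beta$ or $g$. On that event, taking the supremum over $\varphi$ proves (c).

A suitable $\wu$ always exists, since $u$ is one. Fixing points in the event gives a deterministic method, so $e(m,\eps)\le C\,\Phi(m,\eps)$. \qed

\subsection{The number of snapshots}

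\begin{corol}\label{cor:count}
There are constants $c,C>0$ with the following property. Let $0<C\eps\le E\le1$ and $\Lambda:=\eps^2E^{-(2-p)/(1-p)}$. Then the least $m\ge1$ with $e(m,\eps)\le E$ satisfies
\[
c\,E^{-p/(1-p)}e^{c\Lambda}\le m\le C\,E^{-p/(1-p)}e^{C\Lambda}.
\]
In particular, if $E=K\eps$ with fixed $K\ge C$, then $\log m$ is of order $\eps^{-p/(1-p)}$ as $\eps\to0$.
\end{corol}

\begin{proof}
Put $L=1+\log_+(m/n)$ and note that $n=E^{-1/\alpha}\Lambda^{\theta-1}$. By Theorem~\ref{thm:main}, the conditions $m\ge c_1E^{-1/\alpha}$ and $L\ge c_1\Lambda$ are necessary. The same conditions with a larger constant $C_1$ are sufficient.

If $c_1\Lambda\le2$, the first necessary condition gives the lower bound. Otherwise $m=ne^{L-1}\ge ne^{c_1\Lambda/2}$, and the power of $\Lambda$ is absorbed by the exponential. For the upper bound, the condition $L\ge C_1\Lambda$ is automatic if $C_1\Lambda\le1$. Otherwise $n\le CE^{-1/\alpha}$, and the condition holds once $m\ge ne^{C_1\Lambda}$.
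\end{proof}

The solver of Section~\ref{sec:example} chooses its mesh separately for each parameter. This is what makes the cost exponential.

\begin{corol}
Let $u\in\Sc$ come from a problem in which $A_0:\X\to\X'$ is the Riesz map. Suppose that all snapshots are exact Galerkin solutions $u^h(y^{(i)})$ in one finite-dimensional subspace, and that $\sup_y\|u(y)-u^h(y)\|_\X\le\eps\le1$. Then $\lceil\eps^{-p/(1-p)}\rceil$ snapshots suffice for an error of at most $C\eps$.
\end{corol}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto the subspace. Then
\[
u^h(y)=\Big(I+\sum_jy_j\Pi A_0^{-1}A_j\Pi\Big)^{-1}\Pi A_0^{-1}f,
\]
so the snapshots are exact values of $u^h\in\Sc$. Theorem~\ref{thm:main}(c) with tolerance $m^{-\alpha-1/2}$ recovers $u^h$ to within $Cm^{-\alpha}\le C\eps$.
\end{proof}

\subsection{A remark on polynomial weights}\label{sec:weights}

The hypotheses of \cite[Theorem 5.1]{B} involve weights $v_j\ge1$, and hold if
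\[
\sum_jv_j^{(2-p)/p}b_j<1,\qquad\sum_jv_j^{2-p}b_j^p<\infty .
\]
The norm in \eqref{eq:source} is $(\sum_\nu\omega_\nu^{2-p}\|u_\nu\|_\X^p)^{1/p}$, where $\omega_\nu=2^{\|\nu\|_0/2}v^\nu$. Take $v_j=2j^\lambda$ with $\lambda>0$, and define $q\in(0,p)$ by $1/q=1/p+\lambda(2-p)/p$.

Carry out the construction of Section~\ref{sec:example} with $q$ in place of $p$, and decrease $\gamma_0$ so that $4\gamma_0^p\le1/8$. All the examples then satisfy
\[
\sum_jv_j^{2-p}b_j^p\le4N^{1+\lambda(2-p)}\gamma^p\le\tfrac18,\qquad\text{hence}\qquad\sum_jv_j^{(2-p)/p}b_j\le8^{-1/p}.
\]
Moreover, $\|u_\nu\|_\X\le\sum_{\mu\ge\nu}\|t_\mu\|_\X$, and there are at most $2^{|\mu|}$ indices $\nu\le\mu$. So \eqref{eq:taylor} gives
\[
\sum_\nu\omega_\nu^{2-p}\|u_\nu\|_\X^p\le\sum_\mu\frac{|\mu|!}{\mu!}\prod_j\big(4v_j^{2-p}b_j^p\big)^{\mu_j}\le2 .
\]
Thus the examples meet the weighted hypotheses uniformly, and parts (a) and (b) of Theorem~\ref{thm:main} hold for them with exponent $q$. For small $\eps$, an error $O(\eps)$ requires $\exp(c\eps^{-q/(1-q)})$ snapshots, even for a randomized method with success probability above $3/4$.

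For these weights, \cite{B} uses $O(s\log^5s)$ snapshots. Taking $s$ of order $\eps^{-p/(1-p)}$, we see that $C'\sqrt s\,\eps$ in \eqref{eq:source} cannot be replaced by $D\eps$ with constants independent of $s$, $\eps$ and the example.

The exponent $q$ is the right one. A nonincreasing $b$ with $\sum_jv_j^{2-p}b_j^p\le M$ satisfies $b_j=O(j^{-1/q})$ uniformly. If also $\sum_jb_j\le\kappa$, part (c) therefore applies with every exponent in $(q,1)$.

\section{Final remarks}

Theorem~\ref{thm:main} measures the information contained in the snapshots. We do not give an efficient way to find the function $\wu$ in part (c), and we do not know whether weighted block $\ell^1$ minimization attains the logarithmic gain in \eqref{eq:Phi}.

The lower bounds apply when the tolerance is all that is guaranteed about the solver error. They do not restrict methods that evaluate residuals or otherwise use the operators. Within the snapshot model, the two corollaries show that two solvers with the same tolerance can differ exponentially in the number of calls needed for uniform accuracy.

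\appendix

\section{Auxiliary estimates}

\subsection{Proofs of the summability estimates}\label{app:sum}

We follow the method of \cite{CDS}, keeping the constants uniform over profiles. For an integer $J$, split $\nu=(\nu',\nu'')$ into its entries with $j\le J$ and $j>J$. For $j>J$ choose
\[
\rho_j=1+\frac{\delta\nu_j}{2|\nu''|}\,\beta_j^{-1/p},
\]
or $\rho_j=1$ if $\nu''=0$. These entries contribute at most $\delta/2$ to the admissibility sum. Since $k!\le k^k\le e^kk!$,
\begin{equation}\label{eq:majorant}
\prod_{j>J}\rho_j^{-\nu_j}\le Q_{\nu''}:=\frac{|\nu''|!}{\nu''!}\prod_{j>J}\big(2e\beta_j^{1/p}/\delta\big)^{\nu_j}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
Put $K_1:=4(2e/\delta)^p$, $K_2:=(2^pK_1)^{1/(1-p)}$ and $J:=\lceil2K_2\rceil$. Completing the choice above by $\rho_j=1+\delta/2$ for $j\le J$ gives an admissible sequence. Define
\[
w_\nu:=(1+\delta/2)^{-p|\nu'|}Q_{\nu''}^p,\qquad\lambda_\nu:=(1+\delta/2)^{-p|\nu'|/2}\,2^{-|\nu''|}\le1 .
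\]
Every $g\in\Hc_\delta(\beta)$ satisfies $|g_\nu|\le w_\nu^{1/p}$.

We have $K_1\beta_j=(\beta_j/2)^p(K_2\beta_j)^{1-p}$, and $K_2\beta_j\le1/2$ for $j>J$. Summing the geometric series in $\nu'$ and then using H\"older's inequality, we get
\begin{align*}
Z:=\sum_\nu\frac{w_\nu\|T_\nu\|_\infty^2}{\lambda_\nu}
&\le C\sum_{\nu''}\Big(\frac{|\nu''|!}{\nu''!}\Big)^p\prod_{j>J}(K_1\beta_j)^{\nu_j}\\
&\le C\Big(1-\tfrac12\sum_{j>J}\beta_j\Big)^{-p}\prod_{j>J}(1-K_2\beta_j)^{-(1-p)}\le C .
\end{align*}

Weissler's theorem \cite{We} states that the Poisson operator $e^{ik\phi}\mapsto r^{|k|}e^{ik\phi}$ on the circle is a contraction from $L^{q_1}$ to $L^{q_2}$ when $1<q_1\le q_2<\infty$ and $0\le r\le\sqrt{(q_1-1)/(q_2-1)}$. Restricted to even functions, it shows that $T_k\mapsto2^{-k/2}T_k$ is a contraction from $L^{3/2}$ to $L^2$. We use this operator in the variables $j>J$. In the first $J$ variables we use $T_k\mapsto r^kT_k$ with $r=(1+\delta/2)^{-p/4}$, whose kernel is bounded by $2/(1-r)$. By Minkowski's integral inequality these norm bounds multiply under tensor products. Hence
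\[
\sum_\nu\lambda_\nu g_\nu^2\le C\|g\|_{3/2}^2 .
\]

Set $\pi_\nu:=\min\{1/n,w_\nu\}/(Z\lambda_\nu)$. Then $\sum_\nu\pi_\nu\|T_\nu\|_\infty^2\le1$. Since $\sum_\nu w_\nu\le Z$ and $2/p-1=2\alpha+1$,
\[
\|g\|_{(\pi)}^2\le Zn\sum_\nu\lambda_\nu g_\nu^2+Z\sum_{w_\nu<1/n}w_\nu^{2/p-1}\le C\big(n\|g\|_{3/2}^2+n^{-2\alpha}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof for the second example of Section~\ref{sec:examples}]
Let $\widetilde\rho$ be $(\beta,\delta/50)$-admissible, and fix $J=J(p,\delta)$ with $4eJ^{-\alpha}/\delta\le1/4$. Complete the choice preceding \eqref{eq:majorant} by $\rho_j=(1+\delta/8)\widetilde\rho_j$ for $j\le J$. The resulting sequence is $(\beta,\delta)$-admissible. Therefore
\[
\sum_\nu|g_\nu|\|T_\nu\|_\infty\widetilde\rho^{\,\nu}\le C\sum_{\nu''}\frac{|\nu''|!}{\nu''!}\prod_{j>J}\big(4e\widetilde\rho_j\beta_j^{1/p}/\delta\big)^{\nu_j}\le2C,
\]
because $\sum_{j>J}\widetilde\rho_j\beta_j^{1/p}\le\delta/50+J^{-\alpha}\le\delta/(8e)$.
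\end{proof}

\subsection{Proof of Lemma~\ref{lem:signs}}\label{app:signs}

If $N\ge2m$, take an extreme point of the polytope of all $\xi\in[-1,1]^N$ with $\langle\xi,y^{(i)}\rangle=0$ for every $i$. At least $N-m\ge N/2$ of its coordinates are $\pm1$.

Let $N<2m$. \v{S}id\'ak's inequality \cite{Si} states that the standard Gaussian measure of a finite intersection of origin-symmetric slabs is at least the product of their measures. Each slab $|\xi_j|\le1$ has measure at least $0.68$. Each slab $|\langle\xi,y^{(i)}\rangle|\le\sqrt{2N\log(8m/N)}$ has measure at least $1-N/(4m)\ge e^{-N/(2m)}$. So their intersection has measure at least $(0.68\,e^{-1/2})^N>0.4^N$.

The set $\{\xi:\sum_j|\xi_j|\le N/10\}$ has volume $(N/5)^N/N!\le(e/5)^N$. Its Gaussian measure is therefore at most $(e/(5\sqrt{2\pi}))^N<0.22^N$, and it cannot contain the intersection. \qed

\end{document}
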